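\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[english]{babel}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\im}{\mathrm i}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\per}{per}

\title{A polynomial-time algorithm for the finite-time extinction probabilities of continuous-time Markovian trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compute the probability that a continuous-time Markovian Binary Tree is extinct at time $T$, with absolute error $\varepsilon$, in a number of bit operations polynomial in $\log(1/\varepsilon)$ and in the length of the rational data. The rates and $T$ are written in binary, and nothing is assumed about irreducibility or the distance from criticality. The result covers the generating function on $[0,1]^n$ of every continuous-time Markov branching process with $n$ types and finitely many, explicitly listed, offspring configurations. The analysis rests on two estimates that do not depend on the rates: a bound on the logarithmic derivative of the solutions comparable to a positive equilibrium, and a resolvent bound for Markov generators. For discrete time we prove that the corresponding problem is \#P-hard.
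\end{abstract}

\section{Introduction}
This paper concerns the differential equation
\begin{equation}\label{eq:ode}
x_i'=\lambda_i\,(P_i(x)-x_i),\qquad i=1,\dots,n,
\end{equation}
where $\lambda_i\ge0$, and $P_i$ is a polynomial with nonnegative coefficients that takes the value $1$ at $e=(1,\dots,1)^T$. It is the backward equation of a continuous-time multi-type branching process \cite[Chapter V]{an}. If $x(0)=0$, then $x_i(T)$ is the probability that the population founded by one individual of type $i$ is extinct at time $T$. Quadratic polynomials correspond to Markovian Binary Trees (MBTs) \cite{bkt,transient}.

The limit $x^\ast$ of these probabilities as $T\to\infty$ has received much attention. For an MBT it is the minimal nonnegative solution of an equation
\begin{equation}\label{eq:qve}
x=a+b(x,x),\qquad b(u,v)=B(u\otimes v),
\end{equation}
with $a,B\ge0$ and $a+b(e,e)=e$. It can be computed by the \emph{depth} and \emph{order} iterations \cite{bkt} or by Newton's method \cite{newton}, all of which lose speed near criticality. Meini and Poloni \cite{mp} observed that the survival probability $y^\ast=e-x^\ast$ of an irreducible supercritical MBT is a Perron vector, with eigenvalue $1$, of $H_{y^\ast}$, where
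\[
H_y=b(\cdot,e)+b(e-y,\cdot).
\]
From this they derived an iteration whose local convergence improves near criticality; see also \cite{bmp}. Etessami, Stewart and Yannakakis \cite{esy} then proved that $x^\ast$ can be approximated in time polynomial in the input length and in the number of required digits.

The loss of speed has a probabilistic cause: a close-to-critical population may take very long to die out \cite{bmp}. This time can be exponential in the input length even for $n=1$, and until it has elapsed $x^\ast$ need not be an accurate approximation of $x(T)$. For finite $T$ one integrates \eqref{eq:ode} numerically \cite{transient}. Explicit schemes, such as the one used recently in \cite{lkb} for models of cancer evolution, take a number of steps proportional to $T$. The general complexity bounds for polynomial differential equations \cite{pg} are polynomial in $T$, hence exponential in its length. Implicit and exponential integrators \cite{hw,ho} can take longer steps, but their error bounds involve high derivatives of the solution and stability constants of the equation. These quantities are hard to control when several groups of types are close to critical and evolve on very different time scales. To our knowledge, no bound polynomial in $n$, $\log T$ and $\log(1/\varepsilon)$ was available, even for irreducible MBTs.

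We prove such a bound (Theorem~\ref{thm:main}). For rational data, polynomials given by listing the factors of each monomial, and any rational $x(0)\in[0,1]^n$, the vector $x(T)$ can be computed with absolute error $\varepsilon$ in time polynomial in the input length and in $\log(1/\varepsilon)$, \emph{with $T$ and the rates in binary}. This is the finite-time counterpart of the theorem of \cite{esy}. It applies also to the mean-field SIS epidemic and to the Fisher--KPP equation on an arbitrary weighted digraph, which are special cases of \eqref{eq:ode}.

Our starting point is that the Perron vector property of \cite{mp} has a version at finite times. Set $y=e-x$, and suppose that $\delta y^\ast\le y(0)\le y^\ast/\delta$ for a positive equilibrium $y^\ast$. We show that, whatever the rates,
\begin{equation}\label{eq:intro}
\abs{y'(t)}\le \frac Kt\,y(t),\qquad K=24\,n\log(3/\delta).
\end{equation}
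For $P(x)=a+b(x,x)$ and unit rates one has $y'=H_yy-y$. Thus \eqref{eq:intro} says that $y(t)$ is an approximate Perron vector of $H_{y(t)}$, and it gives $\abs{\rho(H_{y(t)})-1}\le K/t$. From \eqref{eq:intro} we deduce that $y$ is analytic in a disc about $t$ with radius of order $t/(n^3K)$. A high-order method can then advance with steps proportional to the elapsed time. A general problem is brought into this setting by a perturbation with polynomially many bits.

Continuous time is essential. We prove that approximating the $N$th iterate of $x^{(k+1)}=a+b(x^{(k)},x^{(k)})$, $x^{(0)}=0$, to a prescribed number of digits is \#P-hard when $N$ is in binary, even for irreducible supercritical MBTs (Theorem~\ref{thm:hard}). The same holds for the depth and order iterations. This limits the search for doubling algorithms for \eqref{eq:qve}; see \cite[Section 9]{poloni} for an attempt to extend cyclic reduction, which leads back to Newton's method.

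Section~\ref{sec:assume} fixes the model and the input format. Section~\ref{sec:optim} studies the equation for $y$ and reduces it to one whose solution stays away from zero. The algorithm is described in Section~\ref{sec:alg} and analyzed in Section~\ref{sec:con}. Section~\ref{sec:disc} treats discrete time, and Section~\ref{sec:end} lists some questions that remain.

\section{Assumptions on the problem}\label{sec:assume}
An individual of type $i$ is replaced, at rate $\lambda_i$, by a random set of individuals with generating function $P_i$. Let $Z_j(t)$ count the individuals of type $j$ at time $t$. For $x(0)\in[0,1]^n$ the solution of \eqref{eq:ode} is
\[
x_i(t)=\mathbb E_i\prod_j x_j(0)^{Z_j(t)}.
\]
It exists for all $t\ge0$ and stays in $[0,1]^n$. All real solutions and equilibria considered below lie in this cube.

The input consists of the rates, the polynomials, the vector $x(0)$ and the time $T>0$. All numbers are rational and written in binary, and each monomial is given by its coefficient and the list of its factors. We denote by $L$ the length of the input, and by $m$ the larger of $2$ and the maximal degree. Thus $n,m=O(L)$, and $m=2$ for an MBT.

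Dividing the rates and multiplying $T$ by $\max\{\lambda_1,\dots,\lambda_n,1/T\}$, we may assume that
\begin{equation}\label{eq:normal}
\lambda_i\le1,\qquad T\ge1.
\end{equation}
Write $i\to j$ if $x_j$ occurs in $\lambda_iP_i$. If no path, possibly of length zero, leads from $i$ to a type $j$ with $x_j(0)<1$, then $x_i\equiv1$. We substitute this value and delete such types. Hence we assume that every type has a path of this kind.

Inequalities and absolute values are componentwise, $\circ$ is the componentwise product, and $\norm{\cdot}$ is the maximum norm or the induced matrix norm. A \emph{Metzler} matrix is a real matrix with nonnegative off-diagonal entries.

\section{The optimistic differential equation}\label{sec:optim}
Following \cite{mp}, we pass to the unknown $y=e-x$ and call the result the \emph{optimistic} equation:
\begin{equation}\label{eq:y}
y'=F(y),\qquad F_i(y)=\lambda_i\,(1-P_i(e-y)-y_i).
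\end{equation}
We have $F(0)=0$ and $F(e)\le0$. On the cube, the Jacobian
\[
J(y)=\diag(\lambda)\,(P'(e-y)-I)
\]
is Metzler and is a nonincreasing function of $y$. We will measure increments relative to $y$ itself, much as $y^\ast$ is used as a weight in \cite{esy}.

\begin{theorem}\label{thm:exp}
For every $y\in[0,1]^n$ there is a polynomial map $q_y$, with nonnegative coefficients and no terms of degree less than two, such that
\begin{equation}\label{eq:exp}
F(y+y\circ z)=F(y)+J(y)(y\circ z)-q_y(-z).
\end{equation}
Moreover,
\begin{equation}\label{eq:kill}
0\le q_y(e)=F(y)-J(y)y\le\lambda,
\end{equation}
and $F(\alpha y)\ge\alpha F(y)$ for $0\le\alpha\le1$.
\end{theorem}
\begin{proof}
The polynomial $v\mapsto\lambda_iP_i(e-y+y\circ v)$ has nonnegative coefficients with sum $\lambda_i$. Let $(q_y)_i$ be the sum of its terms of degree at least two. Taking $v=-z$ gives \eqref{eq:exp}, and $z=-e$ gives \eqref{eq:kill}. Finally, take $z=-(1-\alpha)e$ and use $q_y((1-\alpha)e)\le(1-\alpha)q_y(e)$.
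\end{proof}

For $y>0$ and $Y=\diag(y)$, we define the \emph{scaled data at $y$} by
\begin{equation}\label{eq:scaled}
A=Y^{-1}J(y)Y,\qquad g=Y^{-1}F(y),\qquad q=Y^{-1}q_y,\qquad \sigma=q(e).
\end{equation}
A function $y+y\circ z(t)$ solves \eqref{eq:y} if and only if
\begin{equation}\label{eq:z}
z'=g+Az-q(-z).
\end{equation}
The matrix $A$ is Metzler, and \eqref{eq:kill} becomes
\begin{equation}\label{eq:rowsum}
Ae=g-\sigma.
\end{equation}
So in each row the size $\sigma_i$ of the nonlinear term is matched by an equal damping in the linear term. This is what will allow long steps when $g$ is small.

We need two standard consequences of the Metzler property \cite[Chapter 3]{smith}. First, \eqref{eq:y} obeys the comparison principle. Together with Theorem~\ref{thm:exp}, this shows that for two solutions and $0\le\alpha\le1$,
\begin{equation}\label{eq:comp}
\alpha y(0)\le\widetilde y(0)\quad\Longrightarrow\quad \alpha y(t)\le\widetilde y(t)\ \text{ for all }t\ge0.
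\end{equation}
Second, the transition matrix $\Phi(t,s)$ of the linear system $v'=J(y(t))v$ is nonnegative for $s\le t$. Since $y''=J(y)y'$ and $y'\ge J(y)y$,
\begin{equation}\label{eq:phi}
\Phi(t,s)y'(s)=y'(t),\qquad \Phi(t,s)y(s)\le y(t).
\end{equation}
In particular, for a positive solution the \emph{relative speed}
\[
\kappa_y(t)=\max_i\,\abs{y_i'(t)}/y_i(t)
\]
is nonincreasing.

For $0<\delta\le1$, we call a problem \emph{$\delta$-regular} if all its rates are at most $2$ and $y(t)\ge\delta e$ for all $t\ge0$. To obtain a regular problem, take $0<\eta\le1$ and consider
\begin{equation}\label{eq:reg}
\widetilde y\,'=F(\widetilde y)+\eta(e-\widetilde y),\qquad \widetilde y(0)=y(0)+\eta(e-y(0)).
\end{equation}
This is again an optimistic equation, with one additional type $0$. The new type has $\lambda_0=0$ and $\widetilde y_0\equiv1$, and every other individual turns into it at rate $\eta$. Gronwall's inequality would bound $\widetilde y-y$ by $\eta$ times an exponential of $T$. In fact a power of $T$ suffices.

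\begin{theorem}\label{thm:reg}
Under the assumptions of Section~\ref{sec:assume}, let $\gamma$ be the smallest positive number among the entries of $y(0)$ and the coefficients of the polynomials $\lambda_iP_i$. Set
\[
\mu=\frac{\gamma^n}{3\,n!},\qquad \Gamma=3^m\left(\frac{2mT}{\mu}\right)^n.
\]
Then \eqref{eq:reg} is $(\eta/2)$-regular, and $0\le\widetilde y(t)-y(t)\le2\eta\Gamma T\,e$ for $0\le t\le T$.
\end{theorem}
\begin{proof}
Regularity follows from $\widetilde y(0)\ge\eta e$ and $\widetilde y_i'\ge\eta-2\widetilde y_i$. By comparison $\widetilde y\ge y$, and since $J$ is nonincreasing,
\[
(\widetilde y-y)'\le J(y)(\widetilde y-y)+\eta e.
\]
It is therefore enough to prove that $\norm{\Phi(t,s)}\le\Gamma$ for $0\le s\le t\le T$. The row sums of $J$ are at most $m$, so the part of $[s,t]$ contained in $[0,1]$ contributes a factor at most $3^m$. From now on let $1\le s\le t\le T$.

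We always have $y_i'\ge-y_i$, and $y_i'\ge-y_i+\gamma y_j$ if $i\to j$. Integrating along a path of length $k<n$ from $i$ to the support of $y(0)$ gives $y_i(1)\ge\exp(-1)\gamma^{k+1}/k!\ge\mu$. Hence $\mu y(1+t-s)\le y(1)$, and \eqref{eq:comp} yields $\mu y(t)\le y(s)$. By \eqref{eq:phi},
\[
\Phi_{ii}(t,s)\le y_i(t)/y_i(s)\le1/\mu.
\]

For a set $S$ of types, let $\Phi^S$ be the transition matrix associated with the principal submatrix of $J(y(t))$ indexed by $S$. Then $0\le\Phi^S_{ij}\le\Phi_{ij}$. For $i\in S$, $S'=S\setminus\{i\}$ and $j\in S'$ we have
\[
\Phi^S_{ij}(t,s)=\int_s^t\Phi^S_{ii}(t,r)\sum_{l\in S'}J_{il}(y(r))\,\Phi^{S'}_{lj}(r,s)\,dr,
\]
because the integrand is $-\frac{d}{dr}\sum_{l\in S'}\Phi^S_{il}(t,r)\Phi^{S'}_{lj}(r,s)$. The off-diagonal entries in a row of $J$ have sum at most $m$. So if $c\ge1$ bounds the norm of $\Phi^{S'}$ throughout $[1,T]$, then row $i$ of $\Phi^S$ has sum at most $(1+mTc)/\mu\le(2mT/\mu)c$. Induction on the size of $S$ completes the proof.
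\end{proof}

\section{The long-step iteration}\label{sec:alg}
Consider a $\delta$-regular problem with $n$ types, rational $\delta$, and $T\ge1$, and fix a rational tolerance $0<\varepsilon\le1$. The algorithm depends on an integer $p\ge1$, its order. Set
\begin{equation}\label{eq:Q}
\ell=1+\lceil\log_2(p+1)\rceil,\qquad Q=2^{25}n^4\ell\,\lceil\log_2(3/\delta)\rceil.
\end{equation}
From time $t$ we advance by $h=\min\{(t+\delta)/Q,\;T-t\}$. Since $t+\delta$ grows geometrically, the number $N$ of steps satisfies
\begin{equation}\label{eq:N}
N\le1+2Q\log(1+T/\delta).
\end{equation}
We take the least $p$ such that
\begin{equation}\label{eq:p}
2^p\ge 2^{13}\,4^N\,\frac{m\,\ell\,T^2}{\delta^2\varepsilon}.
\end{equation}
The bound \eqref{eq:N} grows only logarithmically with $p$. Hence such a $p$ exists, and
\begin{equation}\label{eq:X}
N\le p=O(X\log X),\qquad X=n^4\log^2(3T/\delta)+\log(m/\varepsilon).
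\end{equation}

Each step is one of exponential collocation, with the Jacobian recomputed at the current approximation $u$; both devices are standard \cite{ho}. Let $\tau_j=\frac h2(1-\cos(j\pi/p))$, $j=0,\dots,p$, be the Chebyshev points of $[0,h]$, and let $L_0,\dots,L_p$ be their Lagrange polynomials. Using the scaled data \eqref{eq:scaled} at $u$, we write \eqref{eq:z} in integral form and interpolate its nonlinear term. This gives a map $\Psi$ on tuples $z=(z_0,\dots,z_p)$ of vectors in $\R^n$:
\begin{equation}\label{eq:psi}
\Psi(z)_j=\sum_{l=0}^pW_{jl}\,\bigl(g-q(-z_l)\bigr),\qquad
W_{jl}=\int_0^{\tau_j}\exp((\tau_j-r)A)\,L_l(r)\,dr.
\end{equation}
The values of $q$ are obtained from those of $F$ through \eqref{eq:exp}. Algorithm~\ref{alg} applies $\Psi$ a fixed number of times in each step.

\begin{algorithm}[ht]
\begin{algorithmic}
\STATE Set $t\leftarrow0$ and $u\leftarrow y(0)$
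\WHILE{$t<T$}
\STATE Set $h\leftarrow\min\{(t+\delta)/Q,\;T-t\}$
\STATE Form the scaled data at $u$, and set $z\leftarrow0$
\FOR{$k=1,\dots,p$}
\STATE Set $z\leftarrow\Psi(z)$, with error at most $2^{-p}$ in each entry
\ENDFOR
\STATE Set $u\leftarrow u+u\circ z_p$, with error at most $2^{-p}\delta$ in each entry
\STATE Replace each $u_i$ by the nearest point of $[\delta,1]$
\STATE Set $t\leftarrow t+h$
\ENDWHILE
\RETURN $u$
\end{algorithmic}
\caption{The long-step iteration for a $\delta$-regular problem}\label{alg}
\end{algorithm}

For a general problem we apply Algorithm~\ref{alg} to \eqref{eq:reg}, with $\eta=\varepsilon/(4\Gamma T)$ and $\delta=\eta/2$, and return $e-u$ without the additional type.

\begin{theorem}\label{thm:main}
Let a continuous-time branching process, a vector $x(0)\in[0,1]^n$ and a time $T>0$ be given by rational data in the format of Section~\ref{sec:assume}, with total length $L$. Let $\varepsilon=2^{-j}$, where $j$ is a positive integer. The procedure above computes a rational vector $\widehat x$ with
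\[
\norm{\widehat x-x(T)}\le2^{-j},
\]
using a number of bit operations polynomial in $L$ and $j$.
\end{theorem}

\section{Convergence analysis of the long-step iteration}\label{sec:con}
We first show that the solution is smooth on the scale of the steps. We then bound the error of one step and prove Theorem~\ref{thm:main}. Throughout this section $M=8n$.

\subsection{The first derivative of the solution}
Estimates of the following form are familiar for homogeneous evolution equations, where they come from a scaling symmetry \cite{bc}. Equation \eqref{eq:y} has no such symmetry in general. We use instead the finiteness of the number of types.

\begin{theorem}\label{thm:harnack}
Let $y^\ast>0$ be an equilibrium of \eqref{eq:y}, let $0<\delta\le1$, and let $y$ be a solution with $\delta y^\ast\le y(0)\le y^\ast/\delta$. Then, for arbitrary rates and all $t>0$,
\[
t\,\kappa_y(t)\le K:=24\,n\log(3/\delta).
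\]
\end{theorem}
\begin{proof}
Let $w$ be the solution with $w(0)=\delta y^\ast$. Theorem~\ref{thm:exp} gives $w'(0)\ge0$, so $w'\ge0$ at all times by \eqref{eq:phi}. By \eqref{eq:comp}, $\delta y^\ast\le w\le y^\ast$ and $w\le y\le y^\ast/\delta$. Thus $\xi_i=y_i/w_i$ lies in $[1,\delta^{-2}]$. Since $\kappa_w$ is nonincreasing,
\begin{equation}\label{eq:kw}
t\,\kappa_w(t)\le\int_0^t\sum_i\frac{w_i'}{w_i}\le n\log(1/\delta).
\end{equation}
Moreover $w'\ge J(w)w\ge J(y)w$, so the transition matrix along $y$ satisfies $\Phi(t,s)w(s)\le w(t)$.

For $c\ge0$ define
\[
G(t,c)=\max_i\frac{\abs{y_i'(t)}-c\,y_i(t)}{w_i(t)}.
\]
Apply $\Phi(t,s)$ to the inequality $\abs{y'(s)}\le c\,y(s)+\max\{G(s,c),0\}\,w(s)$ and use \eqref{eq:phi}. This gives $G(t,c)\le\max\{G(s,c),0\}$ for $s\le t$. Hence, if $G(t,c)>0$, then $G(\cdot,c)$ is positive and nonincreasing on $[0,t]$. We will show that, on average over $c$, it decreases at a definite rate.

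Fix $t_1>0$, choose $t\in[0,t_1]$ maximizing $t\,\kappa_y(t)$, and write $\kappa=\kappa_y(t)$. It suffices to prove that $\kappa t\le K$, so we may assume $\kappa t>6n\log(1/\delta)$. Then $\kappa_w\le\kappa/3$ on $[t/2,t]$ by \eqref{eq:kw}, and $\kappa_y(t/2)\le2\kappa$ by the choice of $t$. Let $\mathcal I=[\kappa/3,2\kappa/3]$. For $c\in\mathcal I$,
\begin{equation}\label{eq:range}
\kappa/3\le G(t,c)\le G(t/2,c)\le2\kappa\,\delta^{-2}.
\end{equation}

The function $G$ is the maximum of the $2n$ smooth functions
\[
f_{i,\pm}(s,c)=\pm y_i'(s)/w_i(s)-c\,\xi_i(s),
\]
so it is Lipschitz on $[t/2,t]\times\mathcal I$. For almost every $s\in(t/2,t)$, the derivative $\partial_sG(s,c)$ exists for almost every $c$. Where it exists it is nonpositive, and it equals $\partial_sf_{i,\pm}(s,c)$ for each $f_{i,\pm}$ attaining the maximum, since $G-f_{i,\pm}$ has a minimum there.

Fix such an $s$. As $G(s,\cdot)$ is a maximum of $n$ affine functions, $\mathcal I$ splits into at most $n$ intervals $\mathcal I_k$, on each of which $G(s,\cdot)$ equals a single $f_{i,\pm}(s,\cdot)$. On $\mathcal I_k$ the function $-\partial_sf_{i,\pm}(s,\cdot)$ is affine with slope $\xi_i'(s)$, and it is nonnegative. Its integral is therefore at least $\abs{\xi_i'(s)}\abs{\mathcal I_k}^2/2$. On the other hand, for $c\in\mathcal I_k$,
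\[
\abs{\xi_i'(s)}\ge\frac{\abs{y_i'(s)}-\kappa_w(s)\,y_i(s)}{w_i(s)}\ge G(s,c)>0.
\]
Consequently
\[
-\int_{\mathcal I}\partial_s\log G(s,c)\,dc\ge\sum_k\frac{\abs{\mathcal I_k}^2}2\ge\frac{\abs{\mathcal I}^2}{2n}.
\]
Integrating over $s$ and using \eqref{eq:range}, we get $\abs{\mathcal I}\log(6/\delta^2)\ge t\abs{\mathcal I}^2/(4n)$. Since $\abs{\mathcal I}=\kappa/3$, this gives $\kappa t\le12n\log(6/\delta^2)\le K$.
\end{proof}

Each of the two factors of $K$, taken separately, has the right order. For $y'=y(1-y)$ and $y(0)=\delta<1/2$, the value of $t\kappa_y(t)$ when $y(t)=1/2$ is $\frac12\log(1/\delta-1)$. For the cycle $y_j'=y_{j+1}-y_j$, with indices modulo $n$, take $\omega=\exp(2\pi\im/n)$ and
\[
y_j(t)=\tfrac12+\tfrac14\re\bigl(\omega^j\exp((\omega-1)t)\bigr).
\]
Here $y^\ast=e/2$ and $\delta=1/2$, and $t\kappa_y(t)$ has order $n$ at $t=n^2$.

\subsection{The resolvent of a generator}
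Dmitriev and Dynkin \cite{dd} located the eigenvalues of stochastic matrices by studying the polygon spanned by the entries of an eigenvector. We apply their idea to an approximate eigenvector.

\begin{theorem}\label{thm:res}
Let $D$ be an $n\times n$ Metzler matrix with $De\le0$. If $\re\nu>0$, then
\[
\norm{(\nu I-D)^{-1}}\le M/\abs{\nu}.
\]
\end{theorem}
\begin{proof}
Write $\nu=\alpha+\im\omega$. By diagonal dominance, the inverse exists and has norm at most $1/\alpha$. Since $1+2\pi+n/\pi\le M$, it suffices to prove also the bound $(2\pi+n/\pi)/\abs{\omega}$ when $\omega\ne0$. After replacing $D$ by $(D-\alpha I)/\abs{\omega}$ and conjugating if necessary, we must show that
\[
\im z-Dz=v,\quad\norm v\le1\qquad\Longrightarrow\qquad r:=\norm z\le2\pi+n/\pi.
\]
Assume $r>2\pi$. Set $f_j(\varphi)=\re(\exp(-\im\varphi)z_j)$ and $f=\max_jf_j$. If $f_j(\varphi)=f(\varphi)\ge0$, then $\sum_lD_{jl}f_l(\varphi)\le(De)_jf(\varphi)\le0$, and therefore
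\[
f_j'(\varphi)=-\re(\exp(-\im\varphi)v_j)-\sum_lD_{jl}f_l(\varphi)\ge-1.
\]
Starting from an angle where $f=r$ and going once around the circle, we see that $f\ge r-2\pi>0$ everywhere, and so $f'\ge-1$ almost everywhere.

The function $f$ is the support function of a polygon with at most $n$ vertices. So the circle splits into at most $n$ arcs, of lengths $a_k$, on each of which $f$ equals one $f_j$. Inside an arc we have $f'+1\ge0$ and $(f'+1)'=-f\le-(r-2\pi)$. Hence
\[
2\pi=\int_0^{2\pi}(f'+1)\,d\varphi\ge(r-2\pi)\sum_k\frac{a_k^2}2\ge(r-2\pi)\frac{2\pi^2}n,
\]
which is the required bound.
\end{proof}

\subsection{Analytic continuation of the solution}
The next proof uses the known device of multiplying the vector field by a complex parameter \cite{angenent}. We work with the $L^1$ norm of the Fourier transform, so that Theorem~\ref{thm:res} can be applied with no loss depending on the rates.

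\begin{theorem}\label{thm:local}
Let $y$ solve \eqref{eq:y}, with $y(s)>0$ and $\kappa_y(s)\le\kappa$. Let $h>0$ satisfy $\kappa h\le1/(64M^2)$. Then $y$ has a holomorphic extension to the disc $\abs{\tau-(s+h)}<h/(5M)$, on which $\abs{y(\tau)-y(s)}\le y(s)/80$.
\end{theorem}
\begin{proof}
Shifting and rescaling time, we assume $s=0$ and $h=1$. Take the scaled data at $y(0)$. Then $\norm g\le\kappa$, and $D=A-\kappa I$ satisfies $De\le-\sigma$ by \eqref{eq:rowsum}.

Let $\abs{\zeta-1}<1/(5M)$ and $\re\nu\ge1$. The number $\widetilde\nu=\nu/\zeta-\kappa$ satisfies $\abs{\widetilde\nu-\nu}\le\abs\nu/(2M)$. By Theorem~\ref{thm:res} and a Neumann series, the matrix
\[
S_\zeta(\nu)=(\widetilde\nu I-D)^{-1}=\zeta(\nu I-\zeta A)^{-1}
\]
exists and has norm at most $2M/\abs\nu$. The resolvent identity reads
\[
S_\zeta(\nu)=\bigl(I+(\abs\nu-\widetilde\nu)S_\zeta(\nu)\bigr)(\abs\nu I-D)^{-1}.
\]
The first factor has norm at most $4M+2$. The second is nonnegative and maps $\sigma$ to a vector bounded by $e$, because $(\abs\nu I-D)e\ge\sigma$. Thus
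\begin{equation}\label{eq:S}
\norm{S_\zeta(\nu)}\le2M/\abs\nu,\qquad\norm{S_\zeta(\nu)\diag(\sigma)}\le5M.
\end{equation}
We have also shown that all eigenvalues of $\zeta A-I$ have negative real part. Hence the kernel $E_\zeta(t)=\zeta\exp(t(\zeta A-I))\mathbf 1_{t\ge0}$ is integrable, and its Fourier transform at $\omega$ is $S_\zeta(1+\im\omega)$.

Let $\mathcal W$ be the Banach space of functions $v(t)=\frac1{2\pi}\int\exp(\im\omega t)\widehat v(\omega)\,d\omega$, with values in $\C^n$, that vanish for $t\le0$ and have finite norm
\[
\norm v_{\mathcal W}=\frac1{2\pi}\int_\R\norm{\widehat v(\omega)}\,d\omega.
\]
This norm dominates $\sup_t\norm{v(t)}$. The scalar function $\chi(t)=\exp(1-\abs{t-1})$ equals $\exp(t)$ for $t\le1$, and $\frac1{2\pi}\int\abs{\widehat\chi}=\exp(1)$. Define
\[
\mathcal T_\zeta(v)=E_\zeta*\bigl(g\exp(-t)\mathbf 1_{t\ge0}\bigr)-E_\zeta*\bigl(\chi^{-1}q(-\chi v)\bigr).
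\]
By \eqref{eq:S}, the first term belongs to $\mathcal W$ and has norm at most $\frac1{2\pi}\int2M\kappa(1+\omega^2)^{-1}d\omega=M\kappa$.

In the second term, a monomial of degree $d$ of $q$ gives a product of $d-1$ copies of $\chi$ and $d$ components of $v$. The modulus of its transform is at most $\varphi_d$, the convolution, with respect to $d\omega/2\pi$, of $d-1$ copies of $\abs{\widehat\chi}$ and $d$ copies of $\norm{\widehat v(\cdot)}$. So the transform of the $i$th component of $\chi^{-1}q(-\chi v)$ is bounded by $\sigma_i\sum_{d\ge2}\varphi_d$. Put $r=2M\kappa\le1/(32M)$. If $\norm v_{\mathcal W}\le r$, then by \eqref{eq:S} the second term has norm at most
\[
5M\sum_{d\ge2}\exp(d-1)\,r^d\le15Mr^2\le r/2.
\]
Changing one factor of each product at a time, we find in the same way that its Lipschitz constant on this ball is at most
\[
5M\sum_{d\ge2}d\exp(d-1)\,r^{d-1}\le30Mr\le15/16.
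\]
Thus $\mathcal T_\zeta$ has a fixed point $v_\zeta$ in the ball. The multiplier $S_\zeta$ is holomorphic in $\zeta$ and the bounds \eqref{eq:S} are uniform. Hence the iterates $\mathcal T_\zeta^k(0)$ are holomorphic in $\zeta$, and so is their uniform limit $v_\zeta$.

Write $y(t)=y(0)+y(0)\circ z(t)$. On $[0,1]$ the function $\exp(t)v_\zeta(t)$ starts from $0$ and solves \eqref{eq:z} with the right-hand side multiplied by $\zeta$. For real $\zeta$ it therefore equals $z(\zeta t)$. So $\zeta\mapsto\exp(1)v_\zeta(1)$ is a holomorphic extension of $z$, and its norm is at most $3r\le3/256<1/80$.
\end{proof}

\begin{theorem}\label{thm:disc}
For a $\delta$-regular problem, let $K=24n\log(3/\delta)$. For every $t\ge0$ we have $\kappa_y(t)\le2K/(t+\delta)$, and $y$ has a holomorphic extension to the disc
\[
\abs{\tau-t}<\frac{t+\delta}{1280M^3K},
\]
on which $\abs{y(\tau)-y(t)}\le y(t)/8$.
\end{theorem}
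\begin{proof}
The solution starting from $e$ is nonincreasing and dominates $y$, so it tends to an equilibrium $y^\ast\ge\delta e$. Hence Theorem~\ref{thm:harnack} applies. Also $\kappa_y(t)\le\kappa_y(0)\le2/\delta$, and so $(t+\delta)\kappa_y(t)\le K+2\le2K$.

If $t\ge\delta$, apply Theorem~\ref{thm:local} with $h=t/(128M^2K)$, $s=t-h$ and $\kappa=2K/t$. It gives a disc of radius $t/(640M^3K)$ on which $\abs{y(\tau)-y(t)}\le y(s)/40\le y(t)/8$.

If $t<\delta$, consider the complex polydisc $\norm{u-y(t)}\le\delta/8$. There $\norm{e-u}\le1$, and hence $\norm{F(u)}\le4$. By Cauchy's existence theorem, the solution is holomorphic and stays in this polydisc for $\abs{\tau-t}<\delta/32$. In both cases the disc obtained contains the required one.
\end{proof}

\subsection{The error of one step}
We use two facts on interpolation at $p+1$ Chebyshev points \cite[Theorems 8.2 and 15.2]{trefethen}. The Lebesgue constant is at most $1+\frac2\pi\log(p+1)\le\ell$. If a function is holomorphic and bounded by $1$ in $\abs\tau<2h$, a disc which contains the Bernstein ellipse of $[0,h]$ with parameter $2$, then its interpolation error on $[0,h]$ is at most $4\cdot2^{-p}$. Set
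\[
\theta=\frac1{64\ell},\qquad\beta=\frac T\delta\,2^{-p}.
\]
By \eqref{eq:p} we have $2^{-p}\le\theta$.

\begin{theorem}\label{thm:step}
For a $\delta$-regular problem, suppose that a step of Algorithm~\ref{alg} starts from $u\in[\delta,1]^n$ with
\[
\abs{u-y(t)}\le Eu,\qquad E\le\frac{\theta\delta}{8mT}.
\]
Then its result $u^+$ satisfies $\abs{u^+-y(t+h)}\le(4E+34\beta)\,u^+$.
\end{theorem}
\begin{proof}
By \eqref{eq:Q}, $Q\ge2560M^3K\ell$. Theorem~\ref{thm:disc} then shows that $h\kappa_y(t)\le\theta/8$, and its disc has radius at least $2h$. On the cube $\norm{J}\le4m$, so the scaled data at $u$ satisfy
\[
h\norm g\le2h\kappa_y(t)+4mET/\delta\le\theta.
\]
For $0\le\tau\le h$ the matrix $\exp(\tau A)$ is nonnegative, and \eqref{eq:rowsum} gives $\norm{\exp(\tau A)}\le\exp(\theta)\le2$. It also gives
\begin{equation}\label{eq:damp}
\int_0^\tau\exp(rA)\sigma\,dr=e-\exp(\tau A)e+\int_0^\tau\exp(rA)g\,dr\le2e.
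\end{equation}

Give tuples the norm $\max_j\norm{z_j}$, and let $z,\widetilde z$ have norm at most $4\theta$. On the ball of radius $4\theta$ in $\R^n$, a monomial of degree $d\ge2$ has Lipschitz constant at most $d(4\theta)^{d-1}\le8\theta$. Hence
\[
\abs{q(-z_l)-q(-\widetilde z_l)}\le8\theta\norm{z-\widetilde z}\,\sigma.
\]
Interpolation acts componentwise and multiplies this bound by at most $\ell$. By \eqref{eq:damp},
\[
\norm{\Psi(z)-\Psi(\widetilde z)}\le16\ell\theta\norm{z-\widetilde z}=\tfrac14\norm{z-\widetilde z}.
\]
Since $\norm{\Psi(0)}\le2\theta$, the map $\Psi$ sends the ball of radius $4\theta$ into the ball of radius $3\theta$. The rounded iterates therefore stay in the former.

Write the exact solution as $y(t+\tau)=u+u\circ z^\ast(\tau)$. Then $z^\ast$ solves \eqref{eq:z}, with $\norm{z^\ast(0)}\le E$. On $[0,h]$ its norm is at most $(1+E)\exp(\theta/8)-1\le\theta$. On the complex disc $\abs\tau<2h$ its norm is at most $E+(1+E)/8\le1$, so there $\abs{q(-z^\ast)}\le\sigma\le(2/\delta)e$. Identify $z^\ast$ with its tuple of values at the nodes. Variation of constants and the interpolation bound give
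\[
\norm{z^\ast-\Psi(z^\ast)}\le2E+2h\cdot\frac{8\cdot2^{-p}}\delta\le2E+16\beta.
\]
So each rounded application of $\Psi$ takes a tuple at distance $\Delta$ from $z^\ast$ to one at distance at most $\Delta/4+2E+17\beta$. After $p$ applications the distance is at most
\[
4^{-p}\theta+\tfrac43(2E+17\beta)\le3E+24\beta.
\]
The last rounding adds at most $\beta u$ to the error in $u^+$, and the projection on $[\delta,1]^n$ does not increase it. Thus $\abs{u^+-y(t+h)}\le(3E+25\beta)u$. Finally, $u^+\ge(1-5\theta)u\ge\frac34u$.
\end{proof}

\subsection{The total error and the cost}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider first a $\delta$-regular problem. Condition \eqref{eq:p} gives
\[
12\cdot4^N\beta\le\varepsilon\,\frac{\theta\delta}{8mT}.
\]
The initial error is zero. By induction, Theorem~\ref{thm:step} applies to every step, and after $k$ steps we may take $E=34\beta(4^k-1)/3\le12\cdot4^k\beta$. In particular, the output satisfies
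\begin{equation}\label{eq:rel}
\abs{u-y(T)}\le\tfrac\varepsilon2\,y(T).
\end{equation}
For a general problem, Theorem~\ref{thm:reg} shows that the passage to \eqref{eq:reg} adds an error of at most $\varepsilon/2$. Moreover
\[
\log(1/\delta)=O\bigl(m+n\log(mT)+n^2\log(2n/\gamma)+j\bigr).
\]
By \eqref{eq:X}, $N$ and $p$ are bounded by a polynomial in $L$ and $j$.

It remains to count bit operations. The mesh points before $T$ are the rationals $\delta((1+1/Q)^k-1)$, which have polynomial length. The vectors $u$ and $z_l$ are rounded to polynomial length. The quantities $A$, $g$ and $q(-z_l)$ are then rational and can be computed exactly in polynomial time. Hence it suffices to approximate the matrices in \eqref{eq:psi} to polynomially many bits.

The coefficients of $L_l(r)$ in the basis $(r/h)^k/k!$ have size $2^{O(p\log p)}$. They, and the nodes, can be approximated to the required precision in polynomial time. Let $\widehat A$ be the block upper bidiagonal matrix of order $(p+2)n$ with diagonal blocks $hA,0,\dots,0$ and superdiagonal blocks $hI,I,\dots,I$. The matrices
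\[
\int_0^\tau\exp((\tau-r)A)\,\frac{(r/h)^k}{k!}\,dr,\qquad k=0,\dots,p,
\]
are blocks of $\exp((\tau/h)\widehat A)$. We have $\Vert\widehat A\Vert\le5mT/\delta$. Since $\norm{\exp(\tau A)}\le2$ on $[0,h]$, we also have $\Vert\exp(s\widehat A)\Vert\le9T$ for $0\le s\le1$. Scale the matrix to norm at most $1$, sum the Taylor series, and square $O(\log(mT/\delta))$ times. Each squaring multiplies a small error by $O(T)$, so a polynomial working precision suffices.
\end{proof}

By \eqref{eq:rel}, for a $\delta$-regular problem the accuracy is relative in each component of $y(T)$. This includes the survival probabilities of any process with $y^\ast>0$, for $\delta\le\min_iy^\ast_i$.

Theorem~\ref{thm:main} also covers two classical equations on networks:
\[
y_i'=-d_iy_i+(1-y_i)\sum_jc_{ij}y_j,\qquad
y_i'=\sum_jc_{ij}(y_j-y_i)+r_iy_i(1-y_i),
\]
with nonnegative rational coefficients and rational $y(0)\in[0,1]^n$. The first is the SIS model of \cite{ly}, obtained for $\lambda_iP_i=d_i+x_i\sum_jc_{ij}x_j$. The second is the Fisher--KPP equation, obtained for $\lambda_iP_i=\sum_jc_{ij}x_j+r_ix_i^2$.

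\section{The discrete-time problem}\label{sec:disc}
Consider the following iterations for \eqref{eq:qve}, started from $x^{(0)}=0$:
\begin{align}
x^{(k+1)}&=a+b(x^{(k)},x^{(k)}),\label{it1}\\
x^{(k+1)}&=a+b(x^{(k)},x^{(k+1)}),\label{it2}\\
x^{(k+1)}&=a+b(x^{(k+1)},x^{(k)}).\label{it3}
\end{align}
The first gives the probability of extinction by generation $k$. The other two are the order and depth iterations of \cite{bkt}.

In discrete time a cycle of types can keep its period forever, whereas Theorem~\ref{thm:harnack} forces oscillations to die out. We exploit this with two familiar tools: cycles of distinct prime lengths \cite{sm}, and the representation of a number as the difference of two nonnegative ones. For Markov decision processes, a binary horizon is already known to be a source of hardness \cite{vi}; here there is no control.

\begin{theorem}\label{thm:hard}
For each of \eqref{it1}--\eqref{it3}, the following problem is \#P-hard: given rational $a,B\ge0$ with $a+b(e,e)=e$, an integer $N$ in binary and an integer $j$ in unary, approximate $x^{(N)}$ with absolute error $2^{-j}$. This holds even if all entries of $a$ and $B$ are positive and the MBT is supercritical.
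\end{theorem}
\begin{proof}
Computing the permanent of a matrix $C$ with entries in $\{0,1\}$ is \#P-hard \cite{valiant}. Adding an identity block, we may assume that $C$ has order $r=2^d\ge2$. Let $p_1,\dots,p_r$ be the first $r$ primes larger than $r$; they have size $O(r\log r)$. Set
\[
\Pi=p_1\cdots p_r,\qquad\alpha=\frac1{4(r+1)\,r!\,\Pi},\qquad N=\Pi+d+1.
\]
We first build an iteration $x^{(k+1)}=P(x^{(k)})$, $x^{(0)}=0$, whose components are generating functions of degree at most two. Linear terms are allowed for the moment.

For each $i$ take a cycle of $p_i$ variables, with update rules
\[
c_{i,0}\leftarrow\alpha+(1-\alpha)c_{i,p_i-1},\qquad c_{i,l}\leftarrow c_{i,l-1}\quad(1\le l<p_i).
\]
By induction, $c_{i,l}^{(k)}=1-(1-\alpha)^{\lceil(k-l)/p_i\rceil}$. So for $1\le l\le r$,
\begin{equation}\label{eq:clock}
c_{i,l-1}^{(k)}-c_{i,l}^{(k)}=
\begin{cases}
\alpha(1-\alpha)^{(k-l)/p_i}&\text{if }k\equiv l\pmod{p_i},\\
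0&\text{otherwise.}
\end{cases}
\end{equation}
Next take a complete binary tree with $r$ leaves, and attach a pair of variables to each node. At leaf $l$ the rules are
\[
u_l^+\leftarrow\frac1r\sum_i(C_{il}c_{i,l-1}+1-C_{il}),\qquad
u_l^-\leftarrow\frac1r\sum_i(C_{il}c_{i,l}+1-C_{il}).
\]
A node whose children carry $u^\pm$ and $v^\pm$ has the rules
\[
w^\pm\leftarrow\tfrac12(u^+v^\pm+u^-v^\mp),
\]
so that $w^+-w^-$ is updated to $\frac12(u^+-u^-)(v^+-v^-)$. The difference at the root vanishes at times $0,\dots,d$, and at time $k+d+1$ it equals
\[
\Delta_k=2^{1-r}r^{-r}\prod_{l=1}^r\sum_{i=1}^rC_{il}\bigl(c_{i,l-1}^{(k)}-c_{i,l}^{(k)}\bigr).
\]
Finally add two variables $s^\pm\leftarrow(1-\alpha)s^\pm+\alpha w^\pm$, where $w^\pm$ is the pair at the root. At time $N$,
\[
s^+-s^-=\alpha\sum_{k=0}^{\Pi-1}(1-\alpha)^{\Pi-1-k}\Delta_k.
\]

Expand $\Delta_k$ as a sum over maps $l\mapsto i(l)$. By \eqref{eq:clock}, a term vanishes unless $k\equiv l\pmod{p_{i(l)}}$ for all $l$. These congruences force the map to be a permutation, and for each permutation they have exactly one solution $k\in[0,\Pi)$. Put $\beta=2^{1-r}r^{-r}\alpha^{r+1}$. Each permutation thus contributes to $s^+-s^-$ the number $\beta\prod_lC_{i(l),l}$, times a factor between $(1-\alpha)^{(r+1)\Pi}\ge1-1/(4\,r!)$ and $1$. Hence, at time $N$,
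\begin{equation}\label{eq:per}
\abs{(s^+-s^-)/\beta-\per C}\le1/4.
\end{equation}

This computation tolerates small errors. Give weight $1$ to the cycle variables, weight $2^h$ to the variables at height $h$ above the leaves, and weight $r$ to $s^\pm$. The resulting vector $f$ satisfies $P'(x)f\le f$ on the cube. So if a sequence in the cube starts from $0$ and satisfies the recursion with error at most $3\eta$ per step, then its $N$th term is within $3\eta rN$ of $x^{(N)}$. We take $\eta=\beta/(60rN)$.

We now pass to the form \eqref{eq:qve}. Add a variable $o\leftarrow1$ and, for every old variable $v$, a variable $\bar v\leftarrow v\cdot o$. In the old rules replace every linear monomial $u$ by $u\cdot o$. For iteration \eqref{it2}, also replace every original quadratic monomial $uv$ by $u\cdot\bar v$. In each product, the first factor is the first argument of $b$. Add one more variable with the rule $z\leftarrow\frac14+\frac34z^2$, and let $n$ be the total number of variables. Finally, multiply $a$ and $B$ by $1-\eta$, add $\eta/2$ to every entry of $a$, and add $\eta/(2n^2)$ to every entry of $B$.

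The new data are positive and satisfy $a+b(e,e)=e$. The matrix $b(e,\cdot)+b(\cdot,e)$ is positive and has a diagonal entry at least $\frac32(1-\eta)>1$, so the MBT is irreducible and supercritical. Since $a>0$, the matrix $b(x,\cdot)$ has row sums less than $1$ for $x$ in the cube. Thus the iterates are well defined, and they stay in the cube.

The last modification changes each rule by at most $\eta$ on the cube, so $o^{(k)}\ge1-\eta$ for $k\ge1$. For \eqref{it1}, the old variables therefore follow their original recursion with error at most $2\eta$ per step; at $k=0$ we use that they all vanish. For \eqref{it2} we have $|\bar v^{(k+1)}-v^{(k)}|\le2\eta$, and the error is at most $3\eta$. Iteration \eqref{it3} reduces to \eqref{it2} by exchanging the arguments of $b$.

In each case the values of $s^\pm$ at time $N$ change by at most $\beta/20$. By \eqref{eq:per}, approximating them with error $\beta/20$ determines the integer $\per C$ with error at most $1/4+1/5<1/2$. The number of variables, the length of the data, $\log N$ and $\log(1/\beta)$ are all polynomial in $r$.
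\end{proof}

\section{Conclusions and open issues}\label{sec:end}
For continuous-time branching processes with rational, explicitly listed data, the extinction probabilities at a time given in binary can be approximated in polynomial time, just as their limit can. Closeness to criticality, reducibility and widely separated rates are no obstacle. For the three discrete iterations of Section~\ref{sec:disc}, the same is impossible unless every function in \#P is computable in polynomial time.

The results are theoretical. The constant in \eqref{eq:Q} and the order in \eqref{eq:p} were chosen to keep the proofs short and are far too large for practical use; we have not tested an implementation. It would be useful to know whether Theorem~\ref{thm:disc} yields a similar guarantee for standard adaptive stiff solvers.

A second question is whether the product $n\log(3/\delta)$ in Theorem~\ref{thm:harnack} can be replaced by a sum. Our examples show only that each factor is needed.

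A third question concerns complex initial values. Fourier inversion of the generating function requires $x(0)$ on or near the unit torus, where the comparison principle is not available. An extension of Theorem~\ref{thm:main} to that setting would be a step towards the distribution of very large populations.

\end{document}
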